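# Optimal Gap-Dependent Regret with a Known Number of Optimal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of a $K$-armed bandit known to have exactly $M$ optimal arms and no positive gap below $\Delta$. The rate changes character at $M=K/2$. For $M\le K/2$ and large horizon $T$, it is $\frac{K}{M\Delta}\log\frac{MT\Delta^2}{K}$. An anytime strategy attains this rate without knowing $\Delta$. The strategy also applies to infinite reservoirs, where it removes the factor $\log(1/\Delta)$ separating the upper and lower bounds of de Heide, Cheshire, Ménard and Carpentier. For $M>K/2$, a sufficiently large group of tied arms certifies its own optimality. The regret then stops growing, at the level $\frac{K-M}{\Delta}\log\frac{M}{2M-K}$. The bounds also match at all intermediate horizons.

**Index Terms.** Multi-Armed Bandits, Multiple Optimal Arms, Gap-Dependent Regret, Bounded Regret.

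## I. Introduction

In the classical stochastic bandit, each suboptimal arm costs regret of order $\log T$, because it might secretly be the best arm [6]. Suppose instead that the learner knows that exactly $M$ arms share the highest mean. A single arm can then no longer be better than all the others. The current favourite can be wrong only if a whole block of $M$ tied arms lies above it.

Truong [1] studied fixed-confidence identification under this knowledge. His stopping rule uses the count $M$ to certify a block of arms without separating its members. We apply the same principle to cumulative regret, which [1] does not consider.

### A. Motivation

De Heide et al. [2] studied regret when a known proportion $p$ of the arms is optimal. They proved an upper bound of order $\log T\log(1/\Delta)/(p\Delta)$ and, for large $T$, a lower bound of order $\log T/(p\Delta)$. The extra factor in their upper bound pays for confidence bounds that hold at every possible scale of the unknown gap. Our first question is whether it can be removed.

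The principle of [1] raises a second question, which does not arise in an infinite reservoir. There are only $K-M$ suboptimal arms, so any $K-M+1$ arms with equal means are optimal. Such a group exists exactly when $M>K/2$, and checking its ties costs no regret. How much regret does it take to find one, and at which horizons is that worthwhile?

### B. Related Work

Zhu and Nowak [3] studied gap-free regret with many optimal arms. Ji et al. [4] showed that the gap-free minimax rate is $(K-M)\sqrt{T/(KM)}$ up to logarithmic factors. The preprint [5] treats the sharp gap-free rate, using dyadic epochs that combine $\Theta(K/M)$ fresh arms with one retained arm. We borrow that epoch structure. Our formula includes the gap-free case, but we claim novelty only for its dependence on the gap.

For a fixed instance and $T\to\infty$, the coefficient of $\log T$ in a structured bandit is governed by the theory of Graves and Lai [7]. Pesquerel, Saber and Maillard [8] showed that known groups of equal means can reduce this coefficient by roughly the minimal group size, even when the membership of the groups is unknown. Bounded regret is possible when the best mean and the gap are known [9], and in certain parametric models [10]. Knowing only the gap is insufficient [9]. These results do not give rates uniform in $K$, $M$, $\Delta$ and $T$.

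Several of our tools have precedents. Kalvit and Zeevi [11] combine tests for equal means with restarts. Chen, Li and Qiao [12] divide an error budget unevenly among gap scales. Our rule for doing so imitates the interval coding of Elias [13]. The index with a bonus proportional to $1/s$ is of reward-biased type [14]. The counting argument in the last step of our lower bound is related to the lower bound for subset selection in [15].

### C. Contributions

- **A Lower Bound for Every Multiplicity:** Theorem 3 is non-asymptotic. Its alternatives lift a whole block of $M$ arms.
- **Closing the Gap of [2]:** Theorem 8 gives regret $O\big((1+\log_+(pT\Delta^2))/(p\Delta)\big)$ with no knowledge of $\Delta$ or $T$.
- **Ties as Certificates:** Theorem 10 treats $M>K/2$. Together with the lower bound, it shows that bounded regret is possible if and only if the optimal arms form a strict majority.
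- **The Minimax Rate:** Corollary 12 combines these bounds into one formula.

### D. Notations

Logarithms are natural unless a base is shown, and $\log_+u=\max\{0,\log u\}$. The symbols $c,C$ denote positive universal constants whose values may change. We write $u\lesssim v$ for $u\le Cv$. An $M$-set is a set of $M$ arms.

## II. Sub-Gaussian Rewards

A centered variable $Y$ has variance proxy $\sigma^2$ if $\mathbb E e^{uY}\le e^{\sigma^2u^2/2}$ for every real $u$. All centered rewards below have variance proxy $1$. This includes unit-variance Gaussian rewards and rewards in $[0,1]$. The centered difference of two independent rewards has variance proxy $2$.

We use the following standard facts, proved in Appendix A.

**Lemma 1.** *Let $W_s$ be a sum of $s$ i.i.d. centered variables with variance proxy $\sigma^2\le2$. For $a,b>0$,*
$$\mathbb P(W_s\ge a)\le e^{-a^2/(2\sigma^2s)},\qquad \mathbb P(\exists s:\ W_s\ge a+bs)\le e^{-2ab/\sigma^2}.$$
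*If $b\le1$, the first $s\ge1$ with $W_s+a<bs$ has expectation at most $2a/b+17/b^2$.*

## III. Problem Setup

There are $K$ arms with means $\mu_a\in[0,1]$. In each round a policy, possibly randomized, pulls an arm and receives an independent reward. Let $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. Let $N_a$ be the number of pulls of arm $a$ in $T$ rounds, and put $N(F)=\sum_{a\in F}N_a$. The regret is
$$R_T=\sum_a\Delta_a\,\mathbb E N_a .$$

*a) Known multiplicity.* Fix $1\le M<K$ and $0\le\Delta\le1/2$. Let $\mathcal S$ be the class of instances with exactly $M$ optimal arms in which every other arm has gap at least $\Delta$. Define
$$R_T^*=\inf_{\text{policies}}\ \sup_{\mathcal S}R_T .$$

*b) The rate.* Put $B=K-M$, $p=M/K$ and $q=B/K$. In statements about $R_T^*$ we assume $pT\ge4$. Define
$$\eta=\max\{\Delta,(pT)^{-1/2}\}\le\tfrac12,\qquad x=pT\eta^2\ge1,$$
and
$$\Phi_1=\frac BM\left(1+\frac{\log x}{\log(e/q)}\right),\qquad 
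\Phi_2=\begin{cases}B\log\dfrac{M}{M-B},&B<M,\\ \infty,&B\ge M.\end{cases}$$
We will show that $R_T^*$ has order $\min\{\Phi_1,\Phi_2\}/\eta$.

*c) Reservoirs.* In the model of [2], the learner may draw a fresh arm at any time. Draws are independent, and each is optimal with probability at least $p$. Uniform draws with replacement make the finite model a special case. Repeated draws of an arm are then treated as separate arms.

## IV. General Lower Bound

All rewards in this section are Gaussian with variance $1$. We need a change of measure that applies to events of small probability.

**Lemma 2.** *Suppose that $\mu$ and $\mu'$ agree outside $F$ and differ by at most $2\eta$ on $F$. For every event $E\subseteq\{N(F)\le S\}$,*
$$\mathbb P_{\mu'}(E)\ge \mathbb P_\mu(E)^2e^{-4\eta^2S}.$$

*Proof.* Let $L$ be the likelihood ratio of $\mu'$ to $\mu$ over $T$ rounds, and let $V=\sum_aN_a(\mu_a-\mu'_a)^2$. Then $L^{-1}e^{-V}$ is the likelihood ratio of $2\mu-\mu'$ to $\mu$, so it has mean $1$. On $E$ we have $V\le4\eta^2S$. By Cauchy–Schwarz,
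$$\mathbb P_\mu(E)^2\le\mathbb E_\mu[L\mathbf 1_E]\,\mathbb E_\mu[L^{-1}\mathbf 1_E]\le\mathbb P_{\mu'}(E)e^{4\eta^2S}.\qquad\blacksquare$$

**Theorem 3.** $R_T^*\ge c\min\{\Phi_1,\Phi_2\}/\eta$.

**Remark 4.** Suppose that $M\le K/2$ and $\Delta>0$. For all large $T$, the proof uses the same finite set of instances. Every policy therefore has unbounded regret on some fixed instance.

*Proof.* Fix a policy, and put $r=\eta\sup_{\mathcal S}R_T$ and $y=rM/B$.

For a set $O$, let $\mathbb P_O$ correspond to mean $\eta$ on $O$ and mean $0$ elsewhere. If $O$ is an $M$-set, this instance lies in $\mathcal S$, so
$$\mathbb E_ON(O^c)\le r/\eta^2. \tag{1}$$

Raising the means of an $M$-set $F$ to $2\eta$ gives another instance in $\mathcal S$. On $\{N(F)\le S\}$, that instance incurs regret at least $\eta(T-S)$. Choose $(O,F)$ from any distribution on pairs of $M$-sets, and let $\pi$ be the average of $\mathbb P_O(N(F)\le S)$. Lemma 2 and Jensen's inequality give
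$$T\eta^2\le\eta^2S+r\pi^{-2}e^{4\eta^2S}. \tag{2}$$

**Case 1: $B\ge M$.** Fix $O$. Its complement contains $\lfloor B/M\rfloor\ge B/(2M)$ disjoint $M$-sets. By (1), one of them satisfies $\mathbb E_ON(F)\le2y/\eta^2$. With $S=4y/\eta^2$, Markov's inequality gives $\pi\ge1/2$.

Multiplying (2) by $p$ and using $pr\le y$ yields $x\le8ye^{16y}$. Since $x\ge1$, it follows that $y\ge c(1+\log x)$. Hence $r\ge c\Phi_1$.

**Case 2: $B<M$.** Let $O$ be a uniformly random $M$-set. Bars denote averages over all random choices of sets and arms.

*Step 1: we show that*
$$r\ge c\min\{\Phi_1,B^2/M\}. \tag{3}$$

Choose $a\in O$ and $b\notin O$ uniformly, and let $O'$ be obtained by exchanging them. The triples $(O,a,b)$ and $(O',b,a)$ have the same law. By (1),
$$\bar{\mathbb E}_ON_b=\bar{\mathbb E}_{O'}N_a\le y/(M\eta^2).$$

Set $s=\lfloor\eta^{-2}\rfloor$, so that $3/4\le s\eta^2\le1$, and let $f=\min\{N_a,s\}$. Stop the history at the $s$-th pull of $a$ or at time $T$, whichever comes first. The stopped history determines $f$. Its relative entropy under $\mathbb P_O$ with respect to $\mathbb P_{O'}$ is at most $\frac{\eta^2}2\mathbb E_O[f+N_b]$.

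Apply the variational inequality $\mathbb E_PZ\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ with $Z=f/s$. Since $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E_Of\le\tfrac12\mathbb E_O[f+N_b]+2\,\mathbb E_{O'}N_a .$$
Thus $\bar{\mathbb E}_Of\le5y/(M\eta^2)$. Summing over the optimal arms and using (1) for the others gives
$$\bar{\mathbb E}_O\sum_{i=1}^K\min\{N_i,s\}\le6y/\eta^2.$$

With probability at least $1/2$, this sum is at most $S=12y/\eta^2$. On that event, at most $16y$ arms have $s$ or more pulls. If $y<1/16$, there are no such arms, so $T\le S$ and $12y\ge T\eta^2\ge1$, a contradiction. Hence $y\ge1/16$.

If $16y>B$, then (3) holds. Otherwise, let $F$ be an independent uniform $M$-set. It avoids any given set of $k\le B$ arms with probability
$$\binom Bk\Big/\binom Kk\ge(q/e)^k .$$
On the event above, $N(F)\le S$ whenever $F$ avoids the arms with $s$ or more pulls. So $\pi\ge\frac12(q/e)^{16y}$. Since $r\le y$, inequality (2) gives
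$$x\le16y(e/q)^{80y},\qquad\text{and therefore}\qquad \log x\le96y\log(e/q).$$
Together with $y\ge1/16$, this proves (3).

*Step 2: a narrow majority.* Put $w=M-B$ and $\Lambda=\log(M/w)$. If $\Lambda<6$, then $\Phi_2\le B^2/w\le e^6B^2/M$, and (3) suffices. Assume $\Lambda\ge6$, so that $w\le B$, $M\le 2B$ and $K\le3B$.

Call an arm *light* if it has at most $4r/(B\eta^2)$ pulls. Let $A_O$ be the event that fewer than $w$ arms of $O$ are light.

Suppose first that $\bar{\mathbb P}_O(A_O)\ge1/2$. For $b\notin O$, put $E_{O,b}=A_O\cap\{b\text{ is light}\}$. By (1) and Markov's inequality, $\bar{\mathbb P}_O(E_{O,b})\ge1/4$. Lemma 2 and Jensen's inequality give
$$\bar{\mathbb P}_{O\cup\{b\}}(E_{O,b})\ge e^{-16r/B}/16 .$$
The instance $O\cup\{b\}$ is outside $\mathcal S$, but we use no regret bound for it.

Given $O^+=O\cup\{b\}$, the arm $b$ is uniform in $O^+$. If $E_{O^+\setminus\{b\},b}$ holds for some $b$, then $O^+$ has at most $w$ light arms. So on any history it holds for at most $w$ choices of $b$. The last displayed probability is therefore at most $w/(M+1)\le e^{-\Lambda}$. Hence $\Lambda\le\log16+16r/B$, which gives $r\ge\Phi_2/32$.

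Suppose instead that $\bar{\mathbb P}_O(A_O)<1/2$. With probability at least $1/4$, there are $w$ light arms in $O$ and also $N(O^c)\le4r/\eta^2$. These $w$ arms together with $O^c$ form an $M$-set with at most $S=8r/\eta^2$ pulls. An independent uniform $F$ thus gives $\pi\ge2^{-K-2}$. By (2),
$$x\le24r\,4^Ke^{32r},\qquad\text{so}\qquad\log x\le56r+2K .$$
If $\log x\ge4K$, then $r\ge(\log x)/112\ge c\Phi_1$. Otherwise $\Phi_1\le1+4K\lesssim B^2/M$, and (3) gives $r\ge c\Phi_1$. $\blacksquare$

## V. Two Tie-Aware Strategies

Both strategies keep an arm called the *incumbent*. To sample a *pair* is to pull the incumbent once and another specified arm once. Within a comparison, $D_s$ is the total reward of the other arm minus that of the incumbent after $s$ pairs. Every comparison uses new samples.

### A. Screen-and-Retain

The only input is $p$. Let $m=\lceil4/p\rceil$, and take a fresh arm as the first incumbent. Epoch $j=0,1,2,\dots$ has three parts.

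1. **Screening.** Draw $m$ fresh challengers and screen them one at a time. Screenings are numbered $t=1,2,\dots$ across all epochs. In screening $t$, sample pairs and inspect the checkpoints $i=0,\dots,j$. Reject the challenger at the first checkpoint with
$$D_{4^i}\le-2^i\Big(1+2\sqrt{\lambda_t(i)+4}\Big),$$
where
$$\lambda_t(i)=\min\Big\{j-i,\ \min_{u<t}\big(t-u+|i-i_u|\big)\Big\}. \tag{4}$$
Here $i_u$ is the last checkpoint inspected in screening $u$, and an empty minimum is $\infty$. A challenger that is never rejected *survives*.

2. **Tournament.** Form a pool from the incumbent and the survivors. For $(m+1)4^j$ rounds, pull an arm of the pool with the largest index $\hat\mu_{a,s}+2^j/s$. Here $s$ counts the arm's pulls in this tournament, $\hat\mu_{a,s}$ is their average, and the index is infinite when $s=0$. The *finalist* is the arm pulled in a uniformly random round of the tournament.

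3. **Duel.** Sample $4^j$ pairs with the finalist. It becomes the incumbent if $D_{4^j}>0$.

Rule (4) makes rejection easy near checkpoints at which recent screenings ended. This is how the strategy adapts to the unknown gap.

### B. Witness-and-Restart

This strategy is for $B<M$. Its inputs are a tolerance $\eta\in(0,1/2]$ and a committee size $n\in\{1,\dots,B\}$.

A *$(\gamma,h)$-trial*, with $0<\gamma\le1$ and $h\ge1$, samples pairs with an arm called the *witness*. It ends in

- a *dismissal* when $D_s<-4/\gamma-\gamma s/2$, or
- an *alarm* when $D_s>4h/\gamma+\gamma s/2$.

A trial may continue forever. The strategy makes independent *attempts*. Any alarm ends the current attempt and starts a new one. An attempt proceeds as follows.

1. **Incumbent.** Choose the incumbent uniformly from the $K$ arms.

2. **Filter.** Skip this part if $n=B$. Otherwise, for $i=\lfloor\log_2(1/\eta)\rfloor,\dots,1$ in decreasing order, put $\gamma_i=2^i\eta$. Draw a witness uniformly from the other arms, and run a $(\gamma_i,i)$-trial for at most $L_i=\lceil840\,i/\gamma_i^2\rceil$ pairs.

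3. **Committee.** Give every non-incumbent arm $a$ an independent uniform mark $U_a\in[0,1]$. Its *tickets* are $U_a,U_a+1,U_a+2,\dots$, and it initially holds $U_a$. The committee consists of the $n$ arms holding the smallest tickets. Each member runs an $(\eta,h)$-trial, where $h$ is the rank of its ticket among all tickets of all non-incumbent arms. In one *sweep*, every member's trial advances by one pair. A dismissed arm moves to its next ticket, and the committee is recomputed after the sweep.

A member that is not dismissed stays on the committee. When $n=B$, the incumbent and the committee are $B+1$ distinct arms, so at least one of them is optimal.

## VI. Choosing the Thresholds

We first show that (4) protects optimal challengers and, on average, rejects inferior ones cheaply. Let $g_t$ be the incumbent's mean minus the challenger's mean in screening $t$. Say that the screening has *class* $k\ge0$ if $2^{-k-1}<g_t\le2^{-k}$.

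**Lemma 5.** *Let screening $t$ belong to epoch $j$. Statements (a) and (b) hold conditionally on the past and on the challenger.*

*(a) If $g_t\le0$, the challenger survives with probability at least $0.9$.*

*(b) If $g_t>0$, it survives with probability at most $C2^{-j}/g_t$, and $\mathbb E[g_t4^{i_t}]\le C2^j$.*

*(c) For $0\le k\le J$, the sum of $g_t4^{i_t}$ over class-$k$ screenings in epochs $k,\dots,J$ has expectation at most $Cm2^k(J-k+1)$.*

*Proof.* By (4),
$$\sum_{i=0}^j2^{-\lambda_t(i)}\le2+3\sum_{u<t}2^{-(t-u)}\le5 .$$
At a checkpoint with $2^ig_t\le1$, Lemma 1 bounds the probability of rejection by $e^{-\lambda_t(i)-4}$. Hence
$$\mathbb P(\text{rejection at some } i \text{ with } 2^ig_t\le1)\le5e^{-4}<0.1. \tag{5}$$
This proves (a).

Since $\lambda_t(j)=0$, survival has probability at most $\exp(-\max\{2^jg_t-5,0\}^2/4)$. This gives the first claim of (b).

Now consider a screening of class $k\le j$. Put $\ell=\lambda_t(k)$ and
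$$v_0=6+\lceil\log_4(\ell+1)\rceil\le7+\ell/2 .$$
For $v\ge v_0$ with $k+v\le j$, we have $\lambda_t(k+v)\le\ell+v$ and
$$\big(1+2\sqrt{\ell+v+4}\big)^2\le8\ell+8v+34\le4^{v-2}.$$
Also $2^{k+v}g_t\ge2^{v-1}$. Lemma 1 therefore gives
$$\mathbb P(i_t>k+v)\le\exp(-4^v/64)\qquad(v\ge v_0). \tag{6}$$
This is trivially true when $k+v>j$. Summing (6) yields
$$\mathbb E[g_t4^{i_t}]\le C2^k(\ell+1). \tag{7}$$
As $\ell\le j-k$, the right side is at most $C2^j$. For a class $k>j$, we have $g_t4^{i_t}\le2^j$ directly. This completes (b).

For (c), fix $k$ and consider the $m(J-k+1)$ screenings in epochs $k,\dots,J$. Define
$$d_t=\lambda_t(k)+1-\lambda_{t+1}(k).$$
Each term in (4) grows by at most $1$ from one screening to the next, so $d_t\ge0$. At the start of epoch $k$ we have $\lambda_t(k)=0$. Telescoping gives
$$\sum_td_t\le m(J-k+1).$$

In a class-$k$ screening, (5) and (6) show that $k\le i_t\le k+v_0$ with conditional probability at least $1/2$. On that event $\lambda_{t+1}(k)\le1+v_0$, so $d_t\ge\ell/2-7$. Consequently,
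$$\ell+1\le4\,\mathbb E[d_t\mid\text{past, challenger}]+15 .$$
Substitute this into (7) and sum over the class-$k$ screenings. $\blacksquare$

The trials of the second strategy satisfy the following bounds.

**Lemma 6.** *In a $(\gamma,h)$-trial, let $\theta$ be the witness's mean minus the incumbent's mean.*

*(a) If $\theta\ge0$, the sequence $D_s$ ever crosses the dismissal line with probability at most $e^{-2}$.*

*(b) If $\theta\le0$, an alarm has probability at most $e^{-2h}$.*

*(c) The expected number of pairs is at most $84/(\gamma|\theta|)$ if $\theta\le-\gamma$, and at most $84h/(\gamma\theta)$ if $\theta\ge\gamma$.*

*Proof.* Apply Lemma 1 to $\pm(D_s-\theta s)$ with $\sigma^2=2$, taking $a=4/\gamma$ for dismissals and $a=4h/\gamma$ for alarms. Use $b=\gamma/2$ for (a) and (b), and $b=|\theta|/2$ for (c). $\blacksquare$

## VII. Regret Analysis

The next lemma controls the tournament. It is proved in Appendix B.

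**Lemma 7.** *Condition on the pool in epoch $j$, and put $\varepsilon=2^{-j}$. For every arm $b$ in the pool there is a variable $\xi\ge0$ with $\mathbb E\xi^2\le\varepsilon^2$ and the following property. Let $Z=2(\Delta_b+\xi)$. If $a$ is in the pool and $\Delta_a\ge\varepsilon$, then its number $N'_a$ of tournament pulls satisfies*
$$\mathbb E\big[\Delta_aN'_a\mathbf 1\{\Delta_a>Z\}\big]\le72/\varepsilon .$$
*In particular, the tournament has expected regret at most $C(m+1)4^j(\varepsilon+\Delta_b)$.*

### A. Upper Bound without Knowledge of the Gap

**Theorem 8.** *Suppose that each fresh arm is optimal with probability at least $p$. For all $T$, Screen-and-Retain satisfies $R_T\le C\sqrt{T/p}$. If every positive gap is at least $\Delta\in(0,1]$, it also satisfies*
$$R_T\le C\,\frac{1+\log_+(pT\Delta^2)}{p\Delta}.$$

**Remark 9.** For $\Delta<1/4$ and $p\le1/4$, de Heide et al. [2, Theorem 2] prove the minimax lower bound
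$$\min\left\{\frac{\log_+(T\Delta^2/16)}{60p\Delta},\ \sqrt T\right\}$$
for reservoirs with rewards in $[0,1]$. Theorem 8 shows that this has the correct order for fixed $p,\Delta$ and large $T$. The factor $\log(1/\Delta)$ in their upper bound can be removed entirely, even when $\Delta$ is unknown.

*Proof.* If $pT<1$, both claims follow from $R_T\le T$. Otherwise put $J=\lceil\log_4(pT)\rceil$. Epoch $J$ alone lasts at least $T$ rounds, so it suffices to bound the regret of epochs $0,\dots,J$.

In epoch $j$, write $\varepsilon=2^{-j}$. Let $G_j$ be the incumbent's gap and $G'_j$ the finalist's gap.

*Step 1: the incumbent.* Condition on the history before epoch $j$. By Lemma 5(a), the pool contains no optimal arm with probability at most
$$(1-0.9p)^m\le e^{-3.6}<1/32 .$$
If it contains an optimal arm $b$, Lemma 7 bounds the conditional mean of $G'_j$ by $C\varepsilon$. By Markov's inequality, there is a universal $C'$ such that $G'_j>C'\varepsilon$ has probability at most $1/16$, given the history before the epoch.

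If the duelists' means differ by $u$, the worse arm wins with probability at most $e^{-u^2/(4\varepsilon^2)}$. Since $u^2e^{-u^2/(4\varepsilon^2)}\le2\varepsilon^2$, the variable $G_{j+1}-\min\{G_j,G'_j\}$ has second moment at most $2\varepsilon^2$. Moreover,
$$\min\{G_j,G'_j\}\le C'\varepsilon+G_j\mathbf 1\{G'_j>C'\varepsilon\}.$$
Taking $L^2$ norms gives $\|G_{j+1}\|_2\le\frac14\|G_j\|_2+C2^{-j}$. As $G_0\le1$, induction yields
$$\mathbb EG_j^2\le C4^{-j}. \tag{8}$$

*Step 2: a bound for every epoch.* Screening $t$ costs $(2G_j+g_t)4^{i_t}$. By (8) and Lemma 5(b), the screenings of epoch $j$ cost at most $Cm2^j$ in expectation. Lemma 7, with $b$ the incumbent, gives the same bound for the tournament.

The duel costs $4^j(G_j+G'_j)$. By the choice of the finalist, $4^j\mathbb EG'_j$ equals the expected tournament regret divided by $m+1$. Thus epoch $j$ costs at most $Cm2^j$. Summing gives
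$$R_T\lesssim m2^J\lesssim\sqrt{T/p}.$$

*Step 3: the late epochs.* Let $k_0=\lfloor\log_2(1/\Delta)\rfloor$. By Step 2, the epochs $j\le k_0$ together cost at most $Cm/\Delta$. We may therefore assume $J>k_0$ and consider $j>k_0$, for which $\varepsilon<\Delta$. Since $G_j$ is either zero or at least $\Delta$, (8) gives
$$4^j\,\mathbb EG_j\le4^j\,\mathbb EG_j^2/\Delta\le C/\Delta. \tag{9}$$

If $0<g_t<\Delta$, the incumbent is suboptimal and $g_t<G_j$. So screening $t$ costs at most
$$3G_j4^j+g_t4^{i_t}\mathbf 1\{g_t\ge\Delta\}.$$
By (9), the first terms contribute at most $Cm/\Delta$ per epoch. The second terms involve only classes $k\le k_0$. By Lemma 5(c), their expected total is at most
$$Cm\sum_{k\le k_0}2^k(J-k+1)\lesssim\frac m\Delta(J-k_0+1).$$

For the tournament, apply Lemma 7 with $b$ the incumbent. A suboptimal arm with $\Delta_a\le Z$ has $\Delta_a\le Z^2/\Delta$. Since $\mathbb EZ^2\lesssim4^{-j}$, such arms together cost at most $Cm/\Delta$.

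An arm with $\Delta_a>Z$ must be a survivor with $\Delta_a>2G_j$. Its screening had $g_t\ge\Delta/2$. By Lemma 5(b), the expected number of such survivors is at most $Cm\varepsilon/\Delta$. Lemma 7 charges at most $72/\varepsilon$ to each, again giving $Cm/\Delta$.

By (9) and the identity used in Step 2, the duel costs at most $C/\Delta$. Altogether,
$$R_T\lesssim \frac m\Delta(J-k_0+1).$$
The claim follows from $J-k_0\le2+\log_4(pT\Delta^2)$. $\blacksquare$

### B. Upper Bound with a Majority of Optimal Arms

**Theorem 10.** *Let $B<M$. Let $\eta\in(0,1/2]$ be any tolerance with $\eta\le\Delta$ or $T\eta^2\le2$. Suppose that $n=B$, or that $1\le n<B\le M/4$. On every instance in $\mathcal S$, Witness-and-Restart satisfies*
$$R_T\le C\left[\frac B\eta\log\frac M{M-n}+q\eta T\Big(\frac{2B}M\Big)^n\mathbf 1\{n<B\}\right].$$

**Remark 11.** With $n=B$ and $\eta=\Delta>0$, neither the strategy nor the bound depends on $T$.

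Bounded regret does not require knowing $\Delta$ either. Take $n=B$, and replace the dismissal and alarm lines by
$$-\sqrt{8s(1+\log(s+1))}\qquad\text{and}\qquad\sqrt{8s(h+\log(s+1))}.$$
A union bound over $s$ gives Lemma 6(a) and (b). The fixed-$s$ tail bound gives Lemma 6(c) with $\gamma=\Delta$ and an extra factor $C\log(e/\Delta)$. The proof below, with $\eta=\Delta$, then gives $\sup_TR_T\lesssim\Phi_2\log(e/\Delta)/\Delta$.

*Proof.* An attempt chooses an optimal incumbent with probability greater than $1/2$. Each level $h$ is used at most once in the filter and once by the committee. By Lemma 6(b), an optimal incumbent ever meets an alarm with probability at most $2\sum_{h\ge1}e^{-2h}<1/2$. The expected number of attempts is therefore at most $4$. Since attempts are i.i.d., it suffices to bound the expected regret of one attempt, truncated after $T$ pulls.

Let $G$ be the incumbent's gap, so that $\mathbb P(G>0)=q$. A pair whose witness has gap $H$ costs $G+H$. Put
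$$\Psi=B\log\frac M{M-n}\ \ge\ \frac{Bn}M\ \ge\ qn .$$

*Step 1: the filter.* Here $q\le1/5$. If $G\ge\gamma_i$, trial $i$ can avoid an alarm only if its witness is suboptimal, an optimal witness is dismissed, or a trial with an optimal witness reaches its time limit. By Lemma 6 and Markov's inequality, these possibilities have total probability at most $1/5+e^{-2}+1/10<1/2$.

Let $k$ be the number of indices $i\ge1$ with $\gamma_i\le G$. Then $G<2^{k+1}\eta$, and
$$G\cdot\mathbb P(\text{the filter is passed}\mid\text{incumbent})\le G2^{-k}\le2\eta. \tag{10}$$

Write the cost of a pair as $2G+(H-G)$. A trial $i\le k$ is reached with probability at most $2^{i-k}$. Hence, for every $i$, the product of $G$ and the probability of reaching trial $i$ is at most $2\gamma_i$. The terms $2G$ thus contribute at most $4q\sum_i\gamma_iL_i\lesssim q/\eta$.

The term $H-G$ is positive only for a suboptimal witness, which is drawn with probability at most $B/M$. Its expected total in trial $i$ is at most $84/\gamma_i$ if $H-G\ge\gamma_i$, and at most $\gamma_iL_i$ otherwise. Summing over $i$, the whole filter costs at most $CB/(M\eta)\le C\Psi/\eta$.

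*Step 2: the number of suboptimal witnesses.* Condition on the incumbent and on reaching the committee. Attach to each ticket its own independent infinite sequence of pairs. Call a ticket *lasting* if this sequence never crosses the dismissal line. An arm never moves beyond its first lasting ticket.

By Lemma 6(a), the tickets of optimal arms are lasting independently, each with probability at least $1/2$. The first lasting ticket of an optimal arm therefore exceeds $u\ge0$ with probability at most
$$2^{-\lfloor u\rfloor}\Big(1-\frac{u-\lfloor u\rfloor}2\Big)\le e^{-u/2}. \tag{11}$$

There are at least $M-1\ge n$ optimal arms besides the incumbent. Let $\Theta$ be the $n$-th smallest of their first lasting tickets. At every moment at least $n$ arms hold tickets no larger than $\Theta$, so no larger ticket is ever tried. Comparison with exponential order statistics gives
$$\mathbb E\Theta\le2\sum_{i=1}^n\frac1{M-i}\le4\log\frac M{M-n}.$$
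The marks of suboptimal arms are independent of $\Theta$, so each such arm has on average $\mathbb E\Theta$ tickets below $\Theta$. The expected number of committee trials with a suboptimal witness is thus at most $4\Psi$.

*Step 3: the cost of the committee.* We distinguish three kinds of pairs.

**Case 1: $H\ge G+\max\{G,\eta\}$.** A pair costs at most $3(H-G)$. By Lemma 6(c), each such trial costs at most $252/\eta$ in expectation, conditionally on being started. By Step 2, the total is at most $C\Psi/\eta$.

**Case 2: $G<\eta$ and $H<G+\eta$.** If $\eta\le\Delta$, then $G=H=0$. Otherwise $T\eta^2\le2$, and these pairs together cost at most $3\eta T\le6/\eta$. They cost nothing unless the incumbent or some committee witness is suboptimal. That event has probability at most $q+4\Psi$, so the expected cost is at most $C\Psi/\eta$.

**Case 3: $G\ge\eta$ and $H<2G$.** A pair costs at most $3G$, and it remains to bound the time until an alarm. Let $\tau$ be the smallest lasting ticket of any optimal arm, and let $h^*$ be its rank. Let $\mathcal F$ be the event that at least $n$ suboptimal non-incumbent arms have marks below $\tau$.

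There are only $B-1$ such arms, so $\mathcal F$ is impossible when $n=B$. In general, (11) gives $\mathbb P(\tau>u)\le e^{-Mu/2}$. A union bound over sets of $n$ suboptimal arms yields
$$\mathbb P(\mathcal F)\le\binom Bn\int_0^1nu^{n-1}e^{-Mu/2}\,du\le(2B/M)^n .$$
When $n<B$, it follows from (10) that $\mathcal F$ contributes at most $6q\eta T(2B/M)^n$ to the unconditional expected cost.

Off $\mathcal F$, consider the optimal arm holding the smallest ticket. That ticket is at most $\tau$, and fewer than $n$ arms hold smaller ones. So this arm is on the committee in every sweep. The number of sweeps is therefore at most the total length of the trials attached to tickets of optimal arms with rank at most $h^*$.

The first $h-1$ tickets consist of complete passes through the $K-1$ non-incumbent arms, followed by a uniform sample without replacement. At least half of these arms are optimal. Let $X$ count the tickets of optimal arms among the first $h-1$. By Hoeffding's comparison [16, Theorem 4], the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Applying it to each pass gives
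$$\mathbb P(h^*\ge h)\le\mathbb E\,2^{-X}\le(3/4)^{h-1}.$$

Given the marks, the event $\{h^*\ge h\}$ depends only on tickets of lower rank. It is independent of the pairs attached to the ticket of rank $h$. By Lemma 6(c), the expected number of sweeps off $\mathcal F$ is at most
$$\sum_{h\ge1}(3/4)^{h-1}\frac{84h}{\eta G}\lesssim\frac1{\eta G}.$$
The Case 3 pairs in a sweep cost at most $3nG$. Averaging over the incumbent gives a contribution of at most $Cqn/\eta\le C\Psi/\eta$.

Adding the filter and the three cases proves the theorem. $\blacksquare$

### C. The Minimax Rate

**Corollary 12.** *Let $1\le M<K$, $0\le\Delta\le1/2$ and $T\ge4K/M$. With $\eta,\Phi_1,\Phi_2$ as in Section III,*
$$c\,\frac{\min\{\Phi_1,\Phi_2\}}\eta\ \le\ R_T^*\ \le\ C\,\frac{\min\{\Phi_1,\Phi_2\}}\eta .$$

**Remark 13.** For fixed $\Delta>0$ and sufficiently large $T$, the formula gives the following orders.

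| Number of optimal arms | Order of $R_T^*$ |
|---|---|
| $M\le K/2$ | $\dfrac{K}{M\Delta}\log\dfrac{MT\Delta^2}{K}$ |
| $M=(K+1)/2$ | $\dfrac{K\log K}{\Delta}$ |
| $M\ge2K/3$ | $\dfrac{(K-M)^2}{K\Delta}$ |

At $\Delta=0$ it gives $(K-M)\sqrt{T/(KM)}$, in agreement with [4].

*Proof.* The lower bound is Theorem 3.

Suppose that $B>M/4$. Then $1/p\le5B/M$ and $\log(e/q)\le\log(5e)$. Theorem 8 gives
$$R_T^*\lesssim\frac{1+\log x}{p\eta}\lesssim\frac{\Phi_1}\eta .$$

Whenever $B<M$, either $\eta=\Delta$ or $T\eta^2=1/p\le2$, so Theorem 10 applies. Taking $n=B$ gives $R_T^*\lesssim\Phi_2/\eta$.

It remains to prove $R_T^*\lesssim\Phi_1/\eta$ when $B\le M/4$. Take
$$n=\min\left\{B,\ 1+\left\lceil\frac{\log x}{\log(M/(2B))}\right\rceil\right\}.$$
In this range $\log\frac M{M-n}\le\frac{4n}{3M}$ and $\log(e/q)\le4\log\frac M{2B}$. The first term in Theorem 10 is therefore at most $C\Phi_1/\eta$. If $n<B$, the second term is at most
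$$\frac{q\eta T}x=\frac B{M\eta}\le\frac{\Phi_1}\eta.\qquad\blacksquare$$

## VIII. Conclusion

Knowing the number of optimal arms lowers regret in two ways. Up to $M=K/2$, it reduces the effective number of arms to $K/M$, and an unknown gap costs only a constant factor. Beyond $K/2$, ties become certificates, and the minimax regret saturates at the cost of finding $K-M+1$ tied arms.

We have not optimized the constants. For $M>K/2$, the matching strategy uses $\Delta$, and at intermediate horizons it also uses $T$. Remark 11 gives bounded regret without either, at the price of a factor $\log(e/\Delta)$. We do not determine the exact cost of adaptation in that regime.

## Appendix A: Proof of Lemma 1

For each $u$, the process $\exp(uW_s-\sigma^2u^2s/2)$ is a nonnegative supermartingale starting at $1$. Markov's inequality with $u=a/(\sigma^2s)$ gives the first bound. Ville's maximal inequality with $u=2b/\sigma^2$ gives the second.

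Let $\tau$ be the time in the last claim. For $s\ge2a/b$,
$$\mathbb P(\tau>s)\le\mathbb P(W_s\ge bs/2)\le e^{-b^2s/16}.$$
Summing over $s$ gives $\mathbb E\tau\le2a/b+1+16/b^2\le2a/b+17/b^2$. $\blacksquare$

## Appendix B: Proof of Lemma 7

Generate an infinite sequence of tournament rewards for every arm in the pool. Define
$$\xi=\max\Big\{0,\ \sup_{s\ge1}\Big(\mu_b-\hat\mu_{b,s}-\frac1{\varepsilon s}\Big)\Big\}.$$
Lemma 1 gives $\mathbb P(\xi>u)\le e^{-2u/\varepsilon}$, so $\mathbb E\xi^2\le\varepsilon^2$.

The index of $b$ is always at least $\mu^\star-Z/2$. If $\Delta_a>Z$, this exceeds $\mu_a+\Delta_a/2$. In that case, arm $a$ is never pulled again once its number of pulls $s$ satisfies
$$s(\hat\mu_{a,s}-\mu_a)+1/\varepsilon<s\Delta_a/2 .$$
By Lemma 1, the first such $s$ has expectation at most $4/(\varepsilon\Delta_a)+68/\Delta_a^2$. For $\Delta_a\ge\varepsilon$ this is at most $72/(\varepsilon\Delta_a)$, which proves the first claim.

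Every pull not covered by that claim costs at most $\varepsilon+Z$. The pool has at most $m+1$ arms, so the expected tournament regret is at most
$$(m+1)4^j(\varepsilon+\mathbb EZ)+72(m+1)/\varepsilon\ \le\ C(m+1)4^j(\varepsilon+\Delta_b).\qquad\blacksquare$$
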